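# At Fixed Depth $p$, the QAOA Misses the Sherrington–Kirkpatrick Ground-State Energy Density by at Least $c/p^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morone, Kent and Sels found numerically that $p$ layers of classical kicked tops (VIRAL) approach the Parisi energy with an error of order $1/p$, and asked where quantum optimization could do better. We bound the possible improvement. For every depth $p$ and all fixed angles, the infinite-size energy density of the Quantum Approximate Optimization Algorithm (QAOA) on the Sherrington–Kirkpatrick model exceeds the ground-state value by at least $c/p^2$, with $c>0$ universal. The same gap holds for every quantum or classical protocol of range $p$, including VIRAL, on randomly signed regular graphs of large girth in the limit of large degree. Our bound is an explicit multiple of the error made in approximating the zero-temperature Parisi measure by $4p+1$ points. The rate $p^{-2}$ then follows from H.-B. Chen's theorem that this measure has a smooth density. The proof runs the protocol on a chain of coupled spin glasses and reads its output from left to right. The light cone forces a narrow moving front in the overlap, and this front costs energy. We do not claim that the exponent 2 is optimal.

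## 1. Introduction

The Sherrington–Kirkpatrick (SK) model is a standard test for comparing quantum and classical optimizers, because its ground-state energy density $-P_*\approx-0.763$ is known exactly. The energy of the QAOA [2] can be computed at infinite size for any fixed depth $p$ [3,4], and a recent preprint shows that the optimized value tends to $-P_*$, without giving a rate [5]. The comparison with classical methods therefore turns on the speed of convergence. Morone, Kent and Sels [1] replaced the qubits by classical tops and observed an error proportional to $1/p$. For the QAOA, simulations suggest that an error $\varepsilon$ requires depth about $\varepsilon^{-1.13}$ [6], and a semiclassical analysis suggests an error of order $(\log p)/p$ [7]. On the rigorous side, $O(1/\varepsilon)$ classical matrix–vector products suffice, given the Parisi functions and full support of the Parisi measure [8]. None of this excludes quantum angles that converge exponentially fast. The light-cone obstructions for random instances [9,10] rely on gaps in the overlap structure, which the SK model does not have [11]. To our knowledge, it was not even known that the QAOA error is nonzero at every finite depth.

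Here we prove that the QAOA error is at least $c/p^2$ when the size is sent to infinity at fixed depth and angles. An error $\varepsilon$ thus requires depth $\Omega(\varepsilon^{-1/2})$, so the saving in rounds over the classical guarantee of Ref. [8] is at most quadratic. We obtain this from a bound on all local protocols on regular graphs of large girth and degree, whatever system is placed on the sites.

The argument combines several earlier ideas. Moving a local algorithm to a graph that it cannot distinguish from the original is a device of Ref. [9]. Overlap interfaces in extended spin glasses were studied in Ref. [12]. Subag, and Huang and Sellke, controlled energy increments by using many orthogonal replicas [13]. El Alaoui, Montanari and Sellke bounded classical message passing with the Legendre transform of the Parisi solution [14]. Their bound uses a martingale that the algorithm itself computes, which a quantum circuit does not provide. Our contribution is to extract a martingale from the measured output alone, and to show that the light cone forces it to lose energy.

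## 2. Local protocols and the depth bound

The cost function is
$$
H[\sigma]=\sum_{i<j}J_{ij}\sigma_i\sigma_j ,\qquad \sigma_i=\pm1 .
$$
In the SK model the $J_{ij}$ are independent centered Gaussians of variance $1/N$. On a $d$-regular graph we take $J_{ij}=\pm1/\sqrt d$ on the edges, with independent fair signs.

A **protocol of range $p$** is defined on the $d$-regular tree. Every site carries a copy of one Hilbert space, prepared in one unit vector $\omega$. For each choice of signs there are commuting observables $Z_i$ with $Z_i^2=1$. Each $Z_i$ acts only on the ball of radius $p$ around $i$. It is determined by the signs in that ball, through a rule that is the same for all $i$ and respects isomorphisms of signed balls. The output $\sigma$ is obtained by measuring all the $Z_i$.

The same rule gives commuting observables on any $d$-regular graph of girth greater than $4p+1$, since two intersecting balls lie in a common tree. On every such graph the mean energy density is $-\nu$, where
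$$
\nu=-\frac d2\,\mathbb E[J_{ij}\sigma_i\sigma_j] \tag{1}
$$
is evaluated on one edge of the tree.

The depth-$p$ QAOA is such a protocol, with $Z_i$ the Pauli operator in the Heisenberg picture. So are its variants with larger spins, on-site ancillas, arbitrary on-site gates or on-site noise. A classical local algorithm is included by letting the $Z_i$ be multiplication operators on functions of the random seeds. This covers VIRAL with the random initial signs used for Max-Cut in Ref. [1]. Its spins may be thresholded, with ties broken by a fair coin, or rounded independently with mean $s_i^z$, which reproduces the unthresholded energy.

On a tree, rotating suitable spins by $\pi$ about the $x$-axis makes all couplings positive. These rotations preserve the initial state of the QAOA and the initial distribution of VIRAL. For both algorithms the cut fraction at large girth is therefore $1/2+\nu/\sqrt d$.

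To state the bound we recall the zero-temperature Parisi formula [15]:
$$
P_*=\min_\zeta\Big[\Phi(0,0)-\frac12\int_0^1 s\,\zeta(s)\,ds\Big],\qquad
\partial_s\Phi+\frac12\big(\partial_x^2\Phi+\zeta(s)(\partial_x\Phi)^2\big)=0,\qquad \Phi(1,x)=|x| . \tag{2}
$$
The minimum is over nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$. From now on $\zeta$ is the minimizer, and $d\zeta$ is the measure with $d\zeta([0,s])=\zeta(s)$. Define
$$
\Delta_k=\min_{0=u_0\le u_1\le\dots\le u_k=1}\ \int_{[0,1)}\min_j\,(s-u_j)^2\,d\zeta(s). \tag{3}
$$
This is finite because $\int(1-s)\,d\zeta=\int_0^1\zeta\,ds$.

**Theorem 1.** *For every $p\ge1$ and $\eta>0$ there is $d_0(p,\eta)$ such that every protocol of range $p$ and degree $d\ge d_0$ satisfies*
$$
\nu\le P_*-\frac{\Delta_{4p}}{20}+\eta .
$$

The measure $d\zeta$ has infinite support [16], so $\Delta_k>0$ for every $k$. To obtain a rate we use Theorem 1.3 of H.-B. Chen's preprint [11]: $d\zeta$ has support $[0,1)$ and a density that is smooth on $[0,1)$. In particular, the density is at least some $\rho_0>0$ on an interval of some length $a_0>0$.

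Split that interval according to the nearest $u_j$. There are at most $k+1$ pieces, and a piece of length $l$ contributes at least $\rho_0l^3/12$ to Eq. (3). By convexity,
$$
\Delta_k\ge\frac{\rho_0a_0^3}{12(k+1)^2},\qquad\text{so}\qquad
\frac{\Delta_{4p}}{20}\ge\frac c{p^2},\qquad c=\frac{\rho_0a_0^3}{6000}. \tag{4}
$$
This is the only place where Ref. [11] enters the proofs.

**Corollary.** *For every $p\ge1$ and all angles $(\boldsymbol\gamma,\boldsymbol\beta)$ independent of $N$ and $J$, the QAOA on the SK model satisfies*
$$
\boxed{\ \lim_{N\to\infty}\frac1N\,\mathbb E_J\langle\boldsymbol\gamma,\boldsymbol\beta|H|\boldsymbol\gamma,\boldsymbol\beta\rangle\ \ge\ -P_*+\frac{\Delta_{4p}}{20}\ \ge\ -P_*+\frac c{p^2}\ }
$$

*Proof.* Scale the cost operator by $1/\sqrt D$, and write the QAOA cut fraction on $(D+1)$-regular graphs of large girth as $1/2+\nu_p(D,\boldsymbol\gamma,\boldsymbol\beta)/\sqrt D$. Basso et al. [4, Sec. 3.2 and Theorem 1] prove that $\nu_p(D,\boldsymbol\gamma,\boldsymbol\beta)$ converges, as $D\to\infty$, to the infinite-size SK energy density at the same angles. By Theorem 1 this limit is at most $P_*-\Delta_{4p}/20$ for all angles. Replacing $\boldsymbol\gamma$ by $-\boldsymbol\gamma$ reverses the sign of the SK energy, because $J$ and $-J$ have the same law. ∎

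## 3. Equivalence to a chain of spin glasses

Since $\nu$ is the same on all graphs of large girth, we may choose the graph. We write $U=-H$, extended to real vectors as a quadratic form, so that $\mathbb E\,U[\sigma]=\nu N$. We may also assume $\mathbb E[\sigma\mid J]=0$ (Supplementary Sec. S1).

Fix an even integer $\ell$ and let
$$
S(r)=\frac{(\ell-|r|)_+}{\ell^2},\qquad r\in\mathbb Z .
$$
This is the law of the difference of two independent uniform elements of $\{1,\dots,\ell\}$. Convolution by $S$ on the ring $\mathbb Z_L$, with $L>2\ell$, is therefore positive semidefinite.

Our graph has $N=nL$ sites, arranged in slices $y=1,\dots,L$ of size $n$ around the ring. Let $y(i)$ be the slice of site $i$, and let $\bar w_y$ be the mean of a vector $w$ over slice $y$. For all sufficiently large $d$, and then all large even $n$, Sec. S2 constructs a $d$-regular graph with these properties:

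- Its girth exceeds $4p+1$, and the shift $y\mapsto y+1$ is an automorphism.
- Edges join only slices at distance less than $\ell$.
- Its adjacency matrix $A$ satisfies, for all $w\in\mathbb R^N$,
$$
\big|d^{-1}\langle w,Aw\rangle-n\langle\bar w,S\bar w\rangle\big|\le C_\ell\,d^{-1/2}\|w\|^2 . \tag{5}
$$

We run the protocol once and reveal its classical output gradually. Let $Y_i(\lambda)$ be $\lambda\sigma_i$ plus an independent standard Brownian motion at time $\lambda$. Fix $\delta\in(0,1)$ and an increasing sequence $(\lambda_j)_{|j|<L}$, with $0<\lambda_j<\delta$ for $j<0$ and $\lambda_j>1/\delta$ for $j\ge0$.

For $0<t<L$, let $\mathcal F_t$ be generated by $J$ and the paths $Y_i(\lambda)$, $\lambda\le\lambda_{t-y(i)}$. At time $t$ the slices $y\le t$ are thus observed almost perfectly, and the others hardly at all. Let $\mathcal F_0$ be generated by $J$, and let $\mathcal F_L$ contain everything. Define
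$$
M(t)=\mathbb E[\sigma\mid\mathcal F_t],\qquad R_y(x,x')=\frac1n\sum_{y(i)=y}x_ix_i' .
$$
The martingale $M$ goes from $0$ to $\sigma$. The coefficients of $U$ are $\mathcal F_0$-measurable, so cross terms between different increments have mean zero, and
$$
\nu N=\sum_{t=1}^L\mathbb E\,U[M(t)-M(t-1)] . \tag{6}
$$

Let $B$ be the number of sites in a ball of radius $p$. The following lemma is proved in Sec. S3.

**Lemma 2.** *The $\lambda_j$ and a sequence $n\to\infty$ can be chosen so that all limits $q(t,y)=\lim\mathbb E R_y(M(t),M(t))$ exist and the following hold.*

*(a) $q(0,y)=0$, $q(L,y)=1$, $q(t+1,y)\ge q(t,y)$, and $q(t+1,y+1)\ge q(t,y)$.*

*(b) $q(t,y)\ge1-\delta$ if $y\le t$, and $q(t,y)\le B\sqrt{L\delta}$ if $t+2p\ell\le y\le L-2p\ell$.*

*(c) Let $v=M(t)-M(t-1)$, and let $v'$ be an independent copy of $v$ conditionally on $\mathcal F_{t-1}$. Then $R_y(v,v)\to q(t,y)-q(t-1,y)$ and $R_y(v,v')\to0$ in probability.*

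The overlap thus forms a moving front of width at most $2p\ell$. The rest of the argument uses no further property of the protocol.

### 3.1 Effective single-spin bound

Each term of Eq. (6) can be bounded by a single spin in a Gaussian field. The accumulated variance of this field in slice $y$ is
$$
V(t,y)=\sum_rS(r)\,q(t,y+r).
$$
Put $b_y=V(t,y)-V(t-1,y)$, and let $g$ be an independent standard Gaussian. The next lemma is proved in Sec. S4.

**Lemma 3.** *Fix $t$. Let $\psi_y:[-1,1]\to\mathbb R$ be $\sqrt d$-Lipschitz, and set $\psi_y^*(x)=\max_{|m|\le1}[xm+\psi_y(m)]$. Let $z$ be $\mathcal F_{t-1}$-measurable, with $|z_i|\le\sqrt d$. Along the sequence of Lemma 2,*
$$
\mathbb E\Big[U[v]+\sum_i\big(z_iM_i(t)+\psi_{y(i)}(M_i(t))\big)\Big]
\le\mathbb E\sum_i\psi^*_{y(i)}\big(z_i+\sqrt{b_{y(i)}}\,g\big)+\epsilon_dN+o(N).
$$
*Here $\epsilon_d$ depends only on $d$ and $\ell$, and tends to zero as $d\to\infty$.*

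We apply this with functions built from $\Phi$. The function $\Phi$ is 1-Lipschitz in $x$. For $u\le u'$, $\Gamma=\int_u^{u'}\zeta$ and any $m$, it satisfies
$$
\mathbb E\,\Phi\big(u',x+\Gamma m+\sqrt{u'-u}\,g\big)\le\Phi(u,x)+\tfrac12\Gamma m^2 . \tag{7}
$$
Indeed, if $\zeta$ is a positive constant on $[u,u']$, then $\Phi(u,x)=\zeta^{-1}\log\mathbb E\,e^{\zeta\Phi(u',x+\sqrt{u'-u}\,g)}$. Shifting the mean of $g$ by $\zeta m\sqrt{u'-u}$ costs relative entropy $\zeta\Gamma m^2/2$, so the Gibbs variational principle gives Eq. (7). If $\zeta=0$ there is equality. The inequality extends to step functions by iteration, and to general $\zeta$ by the continuity of $\Phi$ in $\zeta\in L^1$ [14,15].

Let $K=d^{1/4}$, with $d$ so large that $LK+\|\zeta\|_1\le\sqrt d$. Define
$$
\psi_{t,y}(m)=\min_{|x|\le tK}\big[\Phi(V(t,y),x)-xm\big],\qquad
\Gamma_{t,y}=\int_{V(t-1,y)}^{V(t,y)}\zeta(s)\,ds .
$$
These functions are $\sqrt d$-Lipschitz, with $\psi_{0,y}=\Phi(0,0)$ and $\psi_{L,y}=0$. Testing the minimum at the point of $[-tK,tK]$ nearest to $x$ gives
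$$
\psi^*_{t,y}(x)\le\Phi(V(t,y),x)+2(|x|-tK)_+ . \tag{8}
$$

For a site $i$ in slice $y$, write $m_i=M_i(t-1)$. Let $x_i$ be the smallest minimizer in $\psi_{t-1,y}(m_i)$, and choose $z_i=x_i+\Gamma_{t,y}m_i$. Equations (7) and (8) give
$$
\mathbb E_g\,\psi^*_{t,y}(z_i+\sqrt{b_y}\,g)\le\Phi(V(t-1,y),x_i)+\tfrac12\Gamma_{t,y}m_i^2+2\,\mathbb E(|g|+\|\zeta\|_1-K)_+ .
$$
The martingale property gives $\mathbb E[z_iM_i(t)]=\mathbb E[x_im_i+\Gamma_{t,y}m_i^2]$. Lemma 3 therefore becomes
$$
\mathbb E\,U[v]+\mathbb E\sum_i\psi_{t,y(i)}(M_i(t))
\le\mathbb E\sum_i\Big[\psi_{t-1,y(i)}(m_i)-\tfrac12\Gamma_{t,y(i)}m_i^2\Big]+\epsilon_d'N+o(N),
$$
where $\epsilon'_d\to0$ again depends only on $d$ and $\ell$.

The sum over $t$ telescopes. Using Eqs. (2) and (6) and letting $n\to\infty$, we obtain
$$
\nu\le P_*+\frac1{2L}\sum_{y=1}^LI_y+L\epsilon_d',\qquad
I_y=\sum_{t=1}^L\int_{V(t-1,y)}^{V(t,y)}\zeta(s)\,\big[s-q(t-1,y)\big]\,ds . \tag{9}
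$$
The right side is continuous in the finite array $q$. Passing to a limit point as $\delta\to0$, we may assume that Eq. (9) holds for an array satisfying Lemma 2(a), and Lemma 2(b) with $\delta=0$.

### 3.2 Energy cost of the front

The variance $V$ is a smoothed copy of $q$. It exceeds $q$ at the leading edge of the front and falls below it at the trailing edge, where $\zeta$ is larger. The next lemma shows that the net effect is a loss for every shape of front.

Call $Q:\mathbb Z\to[0,1]$ a *front* if it is nondecreasing, vanishes for $j\le-2p\ell$, and equals one for $j\ge0$. With $V=S*Q$, set
$$
I(Q)=\sum_j\int_{V(j-1)}^{V(j)}\zeta(s)\,[s-Q(j-1)]\,ds .
$$

**Lemma 4.** *Every front satisfies* $\displaystyle I(Q)\le-\frac{\Delta_{4p}}{10}+\int_{1-1/\ell}^1\zeta(s)\,ds$.

*Proof.* Let $X,X'$ be independent integers with distribution function $Q$, which we extend to the real line in the usual way. Independently, let $D$ be the sum of a variable of law $S$ and an independent uniform variable on $[-\frac12,\frac12]$. Put $W=X+D$, and let $F$ be its continuous distribution function. Then $F(W)$ is uniform on $[0,1]$, and $F(j+\frac12)=V(j)$.

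When $V(j-1)<F(W)<V(j)$ we have $Q(W)\le Q(j)$. Moreover $V(j)-V(j-1)\le\max S=1/\ell$, and $\zeta$ is nondecreasing. Since the increments of $Q$ sum to one,
$$
I(Q)\le\mathbb E\big[\zeta(F(W))\,(F(W)-Q(W))\big]+\int_{1-1/\ell}^1\zeta .
$$
By Fubini's theorem the expectation equals $\int h(s)\,d\zeta(s)$, where
$$
h(s)=\mathbb E\big[(F(W)-Q(W))\,\mathbf 1_{W>w}\big]
$$
and $w$ is any point with $F(w)=s$.

Write $u=Q(w)$. The term containing $F(W)$ equals $(1-s^2)/2$. The term containing $Q(W)$ is the probability that $X+D>\max(X',w)$, which we split into three cases:

- The case $X'\le w$ contributes $u(1-s)$.
- The case $X,X'>w$ contributes $(1-u)^2/2$, because $D$ is symmetric and continuous and $X,X'$ are exchangeable.
- The remaining case contributes $\Theta=\mathbb P(X\le w<X',\ D>X'-X)$.

Adding them gives the identity
$$
h(s)=-\tfrac12(s-u)^2-\Theta . \tag{10}
$$

Choose the integer $k$ with $k\ell/2\le w<(k+1)\ell/2$, and let $u_-,u_+$ be the values of $Q$ at these two endpoints. If $k\ell/2<X\le w<X'\le(k+1)\ell/2$, then $X'-X\le\ell/2-1$. Also
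$$
\mathbb P(D>\ell/2-1)\ge\sum_{r\ge\ell/2}S(r)\ge\tfrac18 .
$$
Hence $\Theta\ge\frac18(u-u_-)(u_+-u)\ge\frac18\min_\pm(u-u_\pm)^2$. The inequality $\frac12a^2+\frac18b^2\ge\frac1{10}(a+b)^2$ now yields
$$
h(s)\le-\tfrac1{10}\min_\pm\,(s-u_\pm)^2 .
$$
All the values $u_\pm$ belong to the list $Q(k\ell/2)$, $-4p\le k\le0$, which starts at $0$ and ends at $1$. Integrating against $d\zeta$ and using Eq. (3) finishes the proof. ∎

*Proof of Theorem 1.* For $2p\ell\le y\le L-2p\ell$, Lemma 2 with $\delta=0$ shows that $q(t,y)=Q_y(t-y)$ for a front $Q_y$. Part (a) gives $Q_{y+1}\ge Q_y$, so
$$
\sum_y\|Q_{y+1}-Q_y\|_1\le2p\ell .
$$
Consequently, for all but $O_{p,\ell}(\sqrt L)$ slices $y$, the fronts $Q_{y+r}$ with $|r|\le\ell$ are all defined and are within $L^{-1/2}$ of $Q_y$.

For these slices $V(t,y)$ is within $L^{-1/2}$ of $(S*Q_y)(t-y)$. The sums $I_y$ and $I(Q_y)$ have $O(p\ell)$ nonzero terms, and $\zeta$ is integrable. Their difference therefore tends to zero as $L\to\infty$, uniformly over arrays. The other slices satisfy $|I_y|\le\|\zeta\|_1$. Equation (9) and Lemma 4 give
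$$
\nu\le P_*-\frac{\Delta_{4p}}{20}+\frac12\int_{1-1/\ell}^1\zeta+o_L(1)+L\epsilon_d' ,
$$
where $o_L(1)$ depends only on $p,\ell,L$. Choose $\ell$, then $L$, then $d_0$ so that each of the last three terms is at most $\eta/3$. None of these choices depends on the protocol. ∎

## 4. Conclusion

No choice of fixed angles makes the infinite-size QAOA energy converge to the SK ground-state value faster than $1/p^2$. On regular graphs of large girth, in the limit of large degree, the same holds if the qubits or the tops of Ref. [1] are replaced by any other local system. The obstruction is the continuous hierarchy of overlaps in the Parisi solution, of which a protocol of range $p$ can resolve only $O(p)$ levels without loss.

Several questions remain open. The exponent 2 may not be optimal, and the numerical evidence [1,6,7] points to a rate no faster than $1/p$. In particular, we have not proved that the QAOA is slower than VIRAL. We have transferred the bound to the complete graph only for the standard QAOA. The theorem also does not cover degree three, or depths and angles that vary with $N$.

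---

# Supplementary Material

## S1. Consequences of locality

**Centering.** Give each site an extra fair sign $\tau_i$, run the protocol on the couplings $\tau_i\tau_jJ_{ij}$, and output $\tau_i\sigma_i$. This is again a protocol of range $p$. It has the same $\nu$, because the new couplings have the same law as $J$. Reversing all the $\tau_i$ reverses the output, so $\mathbb E[\sigma\mid J]=0$.

We use four properties of a centered protocol on a finite graph.

**(L1)** *Given $J$, the outputs on sets at mutual distance greater than $2p$ are independent.* The corresponding observables act on disjoint factors of a product state.

**(L2)** *Changing the sign of one edge leaves the joint law of the outputs unchanged outside a set of at most $B$ sites.* Only observables whose ball contains that edge can change.

**(L3)** *If flipping one spin changes $f(\sigma)$ by at most $a$, then $\operatorname{Var}(f\mid J)\le NB^2a^2$.*

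This type of inequality appears in Ref. [17]. To prove it, let $\Omega=\omega^{\otimes N}$, and let $\Pi_k$ project site $k$ onto $\omega$. Since $1-\prod_k\Pi_k\le\sum_k(1-\Pi_k)$,
$$
\operatorname{Var}(f\mid J)\le\sum_k\|(1-\Pi_k)f(Z)\Omega\|^2 .
$$
Let $f_k$ be $f$ with all arguments within distance $p$ of $k$ set to $+1$. Then $f_k(Z)$ acts trivially on site $k$, so $(1-\Pi_k)f_k(Z)\Omega=0$. The claim follows from $\|f(Z)-f_k(Z)\|\le Ba$.

**(L4)** *For every fixed vector $m$, $\mathbb E[e^{\langle m,\sigma\rangle}\mid J]\le e^{B^2\|m\|^2/2}$.*

Color the sites greedily with $B^2$ colors, so that sites of equal color are at distance greater than $2p$. By (L1), each color class consists of independent fair signs. Hölder's inequality over the classes gives the bound.

## S2. Construction of the chain

Choose integers $d_r$, $|r|<\ell$, with $\sum_rd_r=\lfloor d/2\rfloor$ and $|d_r-S(r)d/2|\le2$. For large $d$ they are all at least two. For each $r$, draw $d_r$ independent uniform permutations of $\{1,\dots,n\}$. We use two known facts as $n\to\infty$.

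- The norm of a sum of $k\ge2$ independent uniform permutation matrices, restricted to vectors of zero sum, converges in probability to $2\sqrt{k-1}$ [18].
- In the multigraph with edges $\{u,\pi(u)\}$ formed from a fixed number of such permutations, the numbers of cycles of lengths $1,\dots,g_0$ converge jointly to independent Poisson variables [19].

Take $g_0=4p+1$. By the second fact, the girth exceeds $g_0$ with probability bounded away from zero. For every large $n$ we can therefore fix permutations for which the girth exceeds $g_0$ and, for each $r$, the restricted norm is at most $2\sqrt d$.

If $d$ is odd we add a perfect matching that preserves the girth condition. To see that one exists, take a largest matching that preserves it, and suppose that $u\ne u'$ are unmatched. By maximality, all unmatched vertices lie within distance $g_0$ of $u$. For large $n$ there is thus a matching edge $xx'$ at distance greater than $g_0$ from both $u$ and $u'$. Replace it by $ux$ and $u'x'$. Any new cycle contains an old path from $\{u,u'\}$ to $\{x,x'\}$, or an old path from $x$ to $x'$ that avoids the edge $xx'$. It is therefore longer than $g_0$, which contradicts maximality.

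Now take sites $(u,y)\in\{1,\dots,n\}\times\mathbb Z_L$. For each permutation $\pi$ assigned to $r$, join $(u,y)$ to $(\pi(u),y+r)$. If there is a matching, copy it into every slice. This graph is $d$-regular and shift invariant. It covers the previous graph, so its girth exceeds $g_0$.

Replacing each permutation matrix by the matrix with all entries $1/n$, and dropping the matching, changes $A$ by $O(\ell\sqrt d)$ in norm. The resulting quadratic form is $2n\sum_{r,y}d_r\bar w_y\bar w_{y+r}$. Since $n\|\bar w\|^2\le\|w\|^2$, Eq. (5) follows.

## S3. The overlap profile

This section proves Lemma 2.

### S3.1 Concentration

We adapt the Gaussian side-channel method of Bayesian inference [20]. Consider observations $s_{y(i)}\sigma_i+\xi_i$, where $s\in(0,\infty)^L$ and the $\xi_i$ are independent standard Gaussians. When $s_y^2=\lambda_{t-y}$ these are equivalent to the observations at time $t$, because the endpoint of each path $Y_i$ is a sufficient statistic.

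Let $P_J$ be the law of the output given $J$, and define
$$
F_n(s)=\frac1n\log\sum_xP_J(x)\exp\sum_i\big(s_{y(i)}^2x_i\sigma_i+s_{y(i)}x_i\xi_i\big).
$$
The normalized summand is the posterior law of the output. We denote its averages by $\langle\cdot\rangle$.

We first show that $\operatorname{Var}F_n(s)=O(1/n)$. Put $\bar s=\max_ys_y$, and treat the three sources of randomness in turn.

- Given $(J,\sigma)$, the function $nF_n$ is $\bar s\sqrt N$-Lipschitz in $\xi$. Its conditional variance is at most $\bar s^2N$.
- Flipping one $\sigma_i$ changes $\mathbb E_\xi[nF_n]$ by at most $2\bar s^2$. By (L3), its variance given $J$ is $O(N)$.
- For a given edge, delete from the exponent the at most $B$ sites named in (L2). This changes $\mathbb E[nF_n\mid J]$ by at most $B(\bar s^2+\bar s)$, and the result does not depend on the sign of that edge. The Efron–Stein inequality gives variance $O(N)$.

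The functions $\mathbb EF_n$ vanish at the origin and satisfy $|\partial_y\mathbb EF_n|\le2s_y+1$. Along a subsequence they converge to a locally Lipschitz function $f$, which is differentiable almost everywhere. Fix a point $s$ of differentiability and a slice $y$.

For independent posterior samples $x,x'$, write
$$
R=R_y(x,\sigma),\qquad R'=R_y(x,x'),\qquad T=R_y(x,\xi),\qquad\mathcal L=2s_yR+T .
$$
For small $h\ne0$,
$$
\big\langle e^{n(h\mathcal L+h^2R)}\big\rangle=e^{n[F_n(s+he_y)-F_n(s)]}.
$$
Since $R\ge-1$, the posterior probability that $h\mathcal L>F_n(s+he_y)-F_n(s)+2h^2$ is at most $e^{-nh^2}$. Use both signs of $h$, let $n\to\infty$, and then let $h\to0$. This shows that $\mathcal L\to\partial_yf(s)$ in probability. The convergence also holds in $L^1$, because $\mathbb E\mathcal L^2$ is bounded. Hence $\operatorname{Cov}(R,\mathcal L)\to0$.

Gaussian integration by parts in $\xi$ gives
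$$
\mathbb ET=s_y(1-\mathbb ER'),\qquad\mathbb E[RT]=s_y\,\mathbb E[R(1-R')].
$$
By Bayes' rule, $R$ and $R'$ have the same law. Therefore
$$
\operatorname{Cov}(R,\mathcal L)=2s_y\operatorname{Var}R-s_y\operatorname{Cov}(R,R')\ge s_y\operatorname{Var}R ,
$$
and $\operatorname{Var}R\to0$.

The admissible sequences $(\lambda_j)$ form a nonempty open set. For almost all of them, each vector $(\sqrt{\lambda_{t-y}})_y$ with $0<t<L$ is a point of differentiability of $f$. Fix such a sequence, and pass to a further subsequence along which the mean overlaps converge. If $\sigma'$ is an independent copy of $\sigma$ given $\mathcal F_t$, we have shown that
$$
R_y(\sigma,\sigma')\to q(t,y)\quad\text{in }L^2 . \tag{S1}
$$
This also holds at $t=L$, where the overlap is one. It holds at $t=0$ because (L1) gives $\mathbb ER_y(\sigma,\sigma')^2\le B^2/n$.

### S3.2 Properties (a)–(c)

For (c), abbreviate $M^-=M(t-1)$, $M^+=M(t)$, $q^-=q(t-1,y)$ and $q^+=q(t,y)$. Take a second copy of the output and observations, independent given $\mathcal F_{t-1}$, and call its conditional mean at time $t$ $\widetilde M^+$.

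Each of $R_y(M^-,M^-)$, $R_y(M^-,M^+)$ and $R_y(M^+,\widetilde M^+)$ is a conditional expectation of the overlap in Eq. (S1) at time $t-1$. Each therefore tends to $q^-$. Likewise $R_y(M^+,M^+)\to q^+$. Expanding $v=M^+-M^-$ and $v'=\widetilde M^+-M^-$ proves (c).

For (a), note that the mean square of a conditional expectation increases with the information available. This gives monotonicity in $t$. Next, for $0<t<L-1$, slice $y+1$ at time $t+1$ is observed exactly as long as slice $y$ at time $t$, except when $y=L$, where it is observed longer. The law of $(J,\sigma)$ is shift invariant, so $q(t+1,y+1)\ge q(t,y)$. The cases $t=0$ and $t=L-1$ are immediate.

For (b), if $y\le t$, the estimator $Y_i(\lambda)/\lambda$ with $\lambda=\lambda_{t-y}$ has mean square error $1/\lambda<\delta$. Hence $1-q(t,y)\le\delta$.

Suppose instead that $t+2p\ell\le y\le L-2p\ell$. Then slice $y$ is at graph distance greater than $2p$ from the slices $1,\dots,t$. By (L1) it is independent of their observations, given $J$. The other observations carry at most $\delta/2$ nats per site, by the capacity bound for the Gaussian channel. By the chain rule, the mutual information between slice $y$ and all observations, given $J$, is at most $N\delta/2$.

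Let $m$ be the restriction of $M(t)$ to slice $y$, so that $\|m\|^2\le n$. The Gibbs variational principle and (L4) give, for every $\theta>0$,
$$
\theta\,\mathbb E\|m\|^2=\theta\,\mathbb E\langle m,\sigma\rangle\le\frac{N\delta}2+\frac{\theta^2B^2n}2 .
$$
Taking $\theta=\sqrt{L\delta}/B$ yields $q(t,y)\le B\sqrt{L\delta}$. ∎

## S4. The energy of one increment

This section proves Lemma 3. The difficulty is that $M(t-1)$ and $z$ depend on $J$. Following Ref. [13], we average over orthogonal copies of the increment, which reduces the fluctuations enough to allow a union bound over all possible pasts.

Put $a_y=q(t,y)-q(t-1,y)$, so that $b=Sa$. We may assume $\psi_y(0)=0$. Implicit constants in $O(\cdot)$ depend only on $\ell$.

### S4.1 Reduction to a finite maximum

Let $k=\lceil d^{1/8}\rceil$, and draw $k$ independent copies of $M(t)$ given $\mathcal F_{t-1}$. Round their coordinates, and those of $M(t-1)$ and $z$, toward zero to multiples of $1/d$. Since $\|J\|\le\sqrt d$, this changes both sides of Lemma 3 by $O(Nd^{-1/2})$.

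Call the rounded vectors $m^1,\dots,m^k$, $m$ and $z$, and put $v^\alpha=m^\alpha-m$. By Lemma 2(c), with probability tending to one,
$$
\big|R_y(v^\alpha,v^{\alpha'})-a_y\mathbf 1_{\alpha=\alpha'}\big|\le9/d\qquad\text{for all }y,\alpha,\alpha'. \tag{S2}
$$

For deterministic grid vectors $(m,z)$, define
$$
\Psi_{m,z}(J)=\max\ \frac1k\sum_{\alpha=1}^k\Big[U[v^\alpha]+\sum_i\big(z_im_i^\alpha+\psi_{y(i)}(m_i^\alpha)\big)\Big]
-\sum_i\mathbb E_g\,\psi^*_{y(i)}\big(z_i+\sqrt{b_{y(i)}}\,g\big).
$$
The maximum is over grid vectors $m^1,\dots,m^k\in[-1,1]^N$ satisfying Eq. (S2). Let $\Psi$ be the maximum of $\Psi_{m,z}$ over those pairs $(m,z)$ for which such vectors exist. For large $d$ there are at most $d^{3N}$ pairs.

Each copy of $M(t)$ has the same joint law with $\mathcal F_{t-1}$, which includes $J$. All the quantities involved are bounded by $N$ times a constant depending on $d$, so the event where Eq. (S2) fails contributes $o(N)$. It thus suffices to bound $\mathbb E\Psi/N$ by a quantity that depends only on $d,\ell$ and vanishes as $d\to\infty$.

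### S4.2 Gaussian couplings

We apply Lindeberg's replacement method [21]. The function $\Psi$ is a maximum of $e^{O(kN\log d)}$ affine functions of $J$, whose linear coefficients are bounded by 4. Replace the maximum by $\theta^{-1}\log\sum e^{\theta(\cdot)}$, at a cost $O(kN\log d/\theta)$. The third derivative of this smooth function in any one coupling is $O(\theta^2)$.

Replacing the $dN/2$ couplings one at a time by centered Gaussians of variance $1/d$ therefore changes its mean by $O(\theta^2Nd^{-1/2})$. With $\theta=d^{1/5}$, both errors are $O(Nd^{-3/40}\log d)$. From now on the couplings are Gaussian.

### S4.3 Comparison for a fixed past

For $v,v'\in[-2,2]^N$, set $r_y=R_y(v,v')$. Applying Eq. (5) to $w_i=v_iv_i'$ gives
$$
\mathbb E\,U[v]U[v']=\frac n2\langle r,Sr\rangle+O(Nd^{-1/2}). \tag{S3}
$$

Fix $(m,z)$. Let $\mathcal T$ be the set of increments $v=m'-m$, with $m'\in[-1,1]^N$ on the grid, such that $|R_y(v,v)-a_y|\le9/d$ for all $y$. Define $G[v]=\sum_i\sqrt{b_{y(i)}}\,g_iv_i$, with independent standard Gaussians $g_i$. For $v,v'\in\mathcal T$,
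$$
\begin{aligned}
\mathbb E(U[v]-U[v'])^2&=n\big(\langle a,Sa\rangle-\langle r,Sr\rangle\big)+O(Nd^{-1/2}),\\
\mathbb E(G[v]-G[v'])^2&=2n\langle Sa,a-r\rangle+O(N/d).
\end{aligned}
$$
The second main term exceeds the first by $n\langle a-r,S(a-r)\rangle\ge0$.

Add to each $G[v]$ an independent centered Gaussian of variance $CNd^{-1/2}$. For a large enough $C=C(\ell)$, the increments of the resulting process dominate those of $U$. Since $|\mathcal T|\le(2d+1)^N$, the addition raises an expected maximum by $O(Nd^{-1/4}\sqrt{\log d})$.

The Sudakov–Fernique inequality states that, of two finite Gaussian families with equal means, the one with larger increment variances has the larger expected maximum [21]. We apply it, then drop the constraint defining $\mathcal T$ and maximize coordinate by coordinate. Using $\mathbb E\,G[m]=0$, we get
$$
\mathbb E\max_{v\in\mathcal T}\Big[U[v]+\sum_i\big(z_im_i'+\psi_{y(i)}(m_i')\big)\Big]
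\le\sum_i\mathbb E\,\psi^*_{y(i)}\big(z_i+\sqrt{b_{y(i)}}\,g\big)+O(Nd^{-1/4}\sqrt{\log d}).
$$
An average over $k$ elements of $\mathcal T$ is at most the maximum over $\mathcal T$. Hence $\mathbb E\Psi_{m,z}\le O(Nd^{-1/4}\sqrt{\log d})$.

### S4.4 All pasts at once

By Eqs. (S2) and (S3), every admissible tuple satisfies
$$
\operatorname{Var}\Big(\frac1k\sum_\alpha U[v^\alpha]\Big)=O(N/k)+O(Nd^{-1/2})=O(Nd^{-1/8}).
$$
By Gaussian concentration, $\Psi_{m,z}$ is sub-Gaussian about its mean, with variance parameter $O(Nd^{-1/8})$. Maximizing over at most $d^{3N}$ pairs $(m,z)$ adds $O(Nd^{-1/16}\sqrt{\log d})$ to the expectation. Collecting the errors proves Lemma 3 with $\epsilon_d=O(d^{-1/16}\log d)$. ∎
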